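# Polynomial-time discriminant analysis for zero-inflated data with rare features and ill-conditioned latent correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for latent Gaussian models of zero-inflated data usually require that no feature is rare and that the latent correlation matrix is well conditioned. We study when nearly Bayes-optimal classification is possible in polynomial time without these requirements.

Our main result assumes known detection limits and marginal transformations that are known up to location and scale. For every latent mean and every positive definite latent covariance matrix, we learn the joint law of the label and the $p$ features to total variation error $\varepsilon$. The sample size is polynomial in $p$ and $1/\varepsilon$ and does not depend on the parameters. The condition number affects only the number of arithmetic operations, through its logarithm.

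For unknown margins with at most $L$ values, we give an algorithm polynomial in $p$, $L$ and $1/\varepsilon$, with no condition on the latent correlation matrix. For unrestricted unknown margins, polynomial dependence of the sample size on the condition number is both sufficient and necessary. The polynomials have high degree, and the results do not cover sample sizes below $p$.

## 1 Introduction

Sequencing data are skewed and contain many zeros. The truncated latent Gaussian copula model of Yoon, Carroll and Gaynanova (2020) describes each feature as a monotone function of a Gaussian variable, recorded as zero below a threshold. Chung, Ni and Gaynanova (2022) add a binary label, generated by one more latent coordinate. They estimate the latent correlations pair by pair through bridge functions, as in Fan et al. (2017), and establish a rate for a sparse classification direction. Their theory assumes bounded thresholds, correlations bounded away from $\pm1$, and a bounded condition number.

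These assumptions fit the intended data poorly. Some genera in their microbiome example are absent from 96% of the subjects, and one of their simulation designs has an eigenvalue ratio above $10^{13}$. Small eigenvalues also matter for prediction. Let $Z_1,Z_2,V,V'$ be independent standard normal variables, and put
$$Z_3=Z_1+Z_2+\tau V,\qquad Z_0=(V+V')/\sqrt2. \tag{1}$$
The sign of $Z_0$ can be predicted only through a contrast of size $\tau$. Errors of order $n^{-1/2}$ in the correlations hide this contrast when $\tau$ is small. With three features one could use the observations without zeros. With many features there may be no such observations, and each pattern of zeros may occur only once.

The same obstacles arise when the transformations are known. The features then form a rectified Gaussian vector, also known as a multivariate Tobit model or a one-layer ReLU generative model. Wu, Dimakis and Sanghavi (2019) learn its law in total variation with a sample size quadratic in the condition number, provided each feature is positive at least half of the time. They leave negative means as an open problem. Bhattacharyya et al. (2025) allow more general censoring, but require every pair of coordinates to be observed together with non-negligible probability. The method of Daskalakis et al. (2018) for truncated samples would need observations without zeros.

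Jalal et al. (2023) show that maximum likelihood needs a sample size only logarithmic in the condition number. We know of no polynomial-time method for that maximization when the covariance matrix is unknown. Efficient learning cannot be taken for granted, since one further linear layer makes the problem hard for statistical query algorithms (Chen, Li and Li, 2022).

Two difficulties must be overcome. The first is that the correlation of two features that almost never occur together cannot be estimated. We keep a confidence interval for each correlation. A comparison inequality of Piterbarg (1996) implies that all correlation matrices compatible with these intervals give almost the same law to discretized data.

The second difficulty is that continuous measurements require accuracy in relative norm, on covariance blocks indexed by exponentially many patterns. For this we derive moment equations that are *linear* in the latent mean and covariance and that apply to every pattern. They supply cuts for the ellipsoid method, and they have a triangular structure that turns entrywise accuracy into relative accuracy. The equations come from Gaussian integration by parts. Related identities were used for truncated or nonnegative data by Amemiya (1974) and Hyvärinen (2007), and cuts computed from data were used for robust estimation by Diakonikolas et al. (2016).

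Our contributions are: (a) a polynomial-time algorithm for the rectified model with any positive definite covariance matrix, whose sample size is free of the parameters; (b) a polynomial-time classifier for unknown margins, which needs no condition on the latent parameters when the features take boundedly many values; and (c) a lower bound showing that (a) cannot be extended to unrestricted unknown margins.

Section 2 describes the models and algorithms, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation

Latent coordinates are indexed by $0,\dots,p$, with basis vectors $e_j$. We write $|x|$ for the Euclidean norm, $|x|_M=(x^\top Mx)^{1/2}$, and $\|\cdot\|_F$ for the Frobenius norm. The standard normal density and distribution function are $\phi$ and $\Phi$. We put $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

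A *pattern* is a set $O\subseteq\{1,\dots,p\}$, and $\Pi_O$ is the corresponding coordinate projection. For $M\succ0$, the matrix $M_O^{-1}$ is the inverse of the block $M_{OO}$, padded with zeros. For a measure $\pi$ on patterns, $\pi(x)=\sum_O\pi(O)x_O$.

The letters $C,c$ denote positive absolute constants. An *operation* is an exact real arithmetic operation, a comparison, an evaluation of $\sqrt{\cdot}$, $\exp$, $\log$ or $\Phi^{-1}$, or a uniform random draw.

### 2.2 Model

**Definition 1** (Latent Gaussian model). Let $Z\sim \mathrm N_{p+1}(\mu,\Sigma)$ have positive variances. We observe $Y=1(Z_0>0)$ and $X_j=T_j(Z_j)$ for $j=1,\dots,p$, where each $T_j$ is nondecreasing. We write $\lambda$ for the smallest eigenvalue of the correlation matrix of $Z$.

For nonnegative features this includes the model of Chung et al. (2022). The condition number of the correlation matrix lies between $1/\lambda$ and $(p+1)/\lambda$. Fitted models may have zero variances.

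**Definition 2** (Rectified model). This is Definition 1 with $X_j=\max(Z_j,0)$. The law of $(Y,X)$ is denoted by $P_\theta$, where $\theta=(\mu,\Sigma)$.

The truncated copula model takes this form when the detection limits are known and the transformations are known up to location and scale. For log-normal abundances with limits $t_j$, for example, replace each nonzero value $x$ by $\log(x/t_j)$.

### 2.3 Classification rule

The excess risk of a classifier is its misclassification probability minus that of the Bayes rule. Given a fitted model and a new $x$, we repeatedly draw $Z$ from its fitted conditional law given $X=x$, and take a majority vote on the sign of $Z_0$. This is essentially the Monte Carlo rule of Chung et al. (2022). By Lemma 7, it is nearly optimal whenever the fitted law is close to the truth in total variation.

### 2.4 Estimation with unknown margins

Suppose first that the features take values in $\{0,\dots,L-1\}$, with $L\ge2$, and put $X_0=Y$. Let $J_{jk}(\rho)$ be the value of $\mathbb EX_jX_k$ under the empirical margins and latent correlation $\rho$. Let $\widehat J_{jk}$ be the sample moment. For a failure probability $\delta$, put $\alpha=\{\log(8p^2/\delta)/n\}^{1/2}$.

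We find any correlation matrix $M$ such that
$$|J_{jk}(M_{jk})-\widehat J_{jk}|\le4L^2\alpha\qquad(j<k), \tag{2}$$
and combine it with the empirical margins. Each $J_{jk}$ is nondecreasing, so this is a convex feasibility problem.

For general margins, we use half of the sample to compute the empirical quantiles of orders $1/L,\dots,(L-1)/L$. Each quantile forms a bin, as does each open interval of the complement. We apply (2), with $2L$ levels, to the bin labels of the other half.

### 2.5 A linear bridge

We now turn to the rectified model, with $\Sigma_{00}=1$ without loss of generality. Put
$$q=\lceil C_0\,p\,\varepsilon^{-1}\log(2/\delta)\rceil,\qquad n=q^{C_*},$$
where the integer $C_*$, and then $C_0$, are sufficiently large absolute constants. Define
$$H=q^3,\qquad s(z)=\frac1{1+e^{q-Hz}},\qquad h=\frac{s'}s=H(1-s).$$

We replace the set of nonzero features by a randomized version. Given $Z$, place each $j\ge1$ in $O$ independently with probability $s(Z_j)$. Pattern $O$ then has conditional probability
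$$w_O(Z)=\prod_{j\in O}s(Z_j)\prod_{j\notin O,\ j\ge1}\{1-s(Z_j)\}.$$
Since $s\le e^{-q}$ on the negative axis, we can draw $O$ from the data by never including a zero. The $n$ resulting patterns agree with the ideal ones except with probability $npe^{-q}$.

Let $\pi_\theta$ be the law of $O$. Let $\nu_\theta^v(O)$ be the joint density of $(Z_0,O)$ at $(v,O)$, and put $\nu_\theta=\nu^0_\theta$.

A *field* is a family of vectors $F_O=W_OZ+t_O+Yu_O$, where $W_O=\Pi_OW_O\Pi_O$ and the vectors $t_O,u_O$ are supported on $O$. For a parameter $\vartheta=(m,M)$, define
$$\psi_F(\vartheta)=(Z-m)^\top F_O-\operatorname{tr}(MW_O)-\sum_{l\in O}h(Z_l)\,e_l^\top M(F_O-F_{O\setminus l}).$$
This quantity uses only $(Y,O,Z_O)$ and is affine in $\vartheta$. Lemma 1 shows that
$$\mathbb E_\theta\,\psi_F(\theta)=\nu_\theta(e_0^\top\Sigma u). \tag{3}$$
The measure $\nu_\theta$ will be approximated by simulation.

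### 2.6 Estimation in the rectified model

The algorithm uses a pilot sample and a main sample, each of size $n$.

**Standardization.** Remove every feature that is positive in less than a fraction $1/q$ of the pilot sample, and fit it as identically zero. If one class has frequency below $1/q$, fit the label as constant, and use independent fair coins as labels in what follows.

Put $\widehat\mu_0=\Phi^{-1}(\bar Y)$. If no feature remains, stop. Otherwise estimate each $\mu_j$ and $\Sigma_{jj}^{1/2}$ by matching the empirical quantiles of orders $1-1/(4q)$ and $1-1/(8q)$. Divide each feature by its estimated standard deviation, and let $\widehat\mu$ be the estimated mean on this scale.

**Pairwise region.** Put $\chi_0(z)=1(z>0)$ and $\chi_j(z)=\int_{\widehat\mu_j}^zs(t)\,dt$ for $j\ge1$. Let $G_{jk}(\rho)=\mathbb E\chi_j(Z_j)\chi_k(Z_k)$ under means $\widehat\mu$, unit variances and correlation $\rho$. By Lemma 8(a), for distinct $j,k\ge1$,
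$$G_{jk}'=\mathbb E\,s(Z_j)s(Z_k),\qquad G_{0k}'=\phi(\widehat\mu_0)\,\mathbb E\{s(Z_k)\mid Z_0=0\}. \tag{4}$$
Both derivatives lie in $[0,1]$.

Let $\widehat G_{jk}$ be the corresponding moment in the main sample, with $(Y,X)$ in place of $Z$. By quadrature on a grid, find a closed interval $I_{jk}\subseteq[-1,1]$ such that
$$\{\rho:|G_{jk}(\rho)-\widehat G_{jk}|\le n^{-1/3}\}\subseteq I_{jk}\subseteq\{\rho:|G_{jk}(\rho)-\widehat G_{jk}|\le2n^{-1/3}\}.$$
Let $\mathcal K$ be the convex set of all $(m,M)$ with $M\succ0$, $M_{00}=1$ and
$$|m_j-\widehat\mu_j|,\quad|M_{jj}-1|,\quad\operatorname{dist}(M_{jk},I_{jk})\ \le\ n^{-1/3}\qquad(j\ne k).$$

**Refinement.** The parameter space has dimension $D\le q^2$. We maintain an ellipsoid $\{\vartheta+\xi:Q(\xi)\le1\}$ with center $\vartheta=(m,M)$, starting from the ball of radius $q$ about $(\widehat\mu,I)$. To *cut* with a linear or affine function is to apply the update of Lemma 8(b) to its linear part.

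When $\vartheta\in\mathcal K$, put $A_O=M_O^{-1}$ and $r=Z-m$. For a direction $\xi=(d,E)$, where $E$ is symmetric and $E_{00}=0$, define
$$c_O=|A_O^{1/2}d|,\qquad f_O=\|A_O^{1/2}EA_O^{1/2}\|_F,\qquad g_O=|A_O^{1/2}Ee_0|,$$
and $\|\xi\|_O^2=c_O^2+f_O^2+g_O^2$. The patterns on which the ellipsoid is already narrow form the family
$$\mathcal G=\{O:\ \|\xi\|_O^2\le\Lambda^2Q(\xi)\text{ for all }\xi\},\qquad\Lambda=q^{16}.$$
Each direction defines four fields. They vanish for $O\notin\mathcal G$, and otherwise equal
$$F^{(1)}_O=\Pi_OEA_Or,\quad F^{(2)}_O=A_Od,\quad F^{(3)}_O=A_OEA_Or,\quad F^{(4)}_O=YA_OEe_0. \tag{5}$$

Let $\vartheta^*=(m^*,M^*)$ be the first center that lies in $\mathcal K$. Under this parameter, simulate $n$ patterns conditionally on $Z_0=0$. Let $\widehat\nu$ be their empirical law multiplied by $\phi(m_0^*)$. For $\vartheta'=(m',M')$, put
$$\widehat S_F(\vartheta')=\frac1n\sum_{i=1}^n\psi_{F,i}(\vartheta')-\widehat\nu(e_0^\top M'u),$$
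where $i$ indexes the main sample.

Each round performs the first applicable step below. All rounds use the same data and patterns.

1. If $\vartheta\notin\mathcal K$, cut with a violated linear constraint, or with $-x^\top M'x$ for some $x\ne0$ such that $x^\top Mx\le0$.
2. If $r_i^\top A_{O_i}r_i>4q^2$ for some $i$, put $x=A_{O_i}r_i$ and cut with $2x^\top(Z_i-m')-x^\top M'x$.
3. Suppose more than $n^{3/4}$ observations have $O_i\notin\mathcal G$. For each of them, find a linear form $\ell_i$ with $|\ell_i(\xi)|\le\|\xi\|_{O_i}$ for all $\xi$ and $\max_{Q\le1}\ell_i>\Lambda$. Remove a barycentric spanner (Lemma 8(c)) from this list $\lceil n^{2/3}\rceil$ times in succession. Cut with any remaining form.
4. For each field in (5), maximize $\widehat S_F(\vartheta)$ over $Q(\xi)\le1$. If a maximum exceeds $n^{-1/7}$, fix the maximizing field and cut with $\widehat S_F(\vartheta')$.
5. Return $\vartheta$ and undo the standardization.

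In Step 3, take $\xi_i$ violating the inequality that defines $\mathcal G$, and let $\ell_i$ be the $\|\cdot\|_{O_i}$-inner product with $\xi_i/\|\xi_i\|_{O_i}$. Some form remains because $D\lceil n^{2/3}\rceil<n^{3/4}$. In Step 4, the objective is linear in $\xi$. Thus each round takes a number of operations polynomial in $n$.

## 3 Theoretical Results

Throughout, observations are independent and identically distributed, and $\varepsilon,\delta\in(0,1/2)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Put $N=\{p\,\varepsilon^{-1}\log(2/\delta)\}^C$. In the rectified model, with any $\mu$ and any positive definite $\Sigma$, the algorithm of Section 2.6 uses at most $N$ observations. With probability at least $1-\delta$, it stops within $N\log(2/\lambda)$ operations and returns $\widehat\theta$ such that*
$$\mathrm{TV}(P_{\widehat\theta},P_\theta)\le\varepsilon.$$
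*The resulting classifier has excess risk at most $3\varepsilon$ and takes at most $N$ operations per prediction. The algorithm does not need to know $\lambda$.*

Features may be arbitrarily rare, pairs may almost never occur together, and correlations may be arbitrarily close to $\pm1$. Taking the label to be a fair coin gives the same result for unlabeled data. For nonsingular covariance matrices, this settles total variation learning in the negative-mean case left open by Wu et al. (2019), and removes the condition number from the sample size.

The proof has three parts. First, every cut preserves a small ball about the truth, which bounds the number of rounds. Second, when no cut applies, the four fields successively control the error in four norms, each using the bounds already obtained. Third, relative accuracy on most patterns implies accuracy in total variation. The last part must account for the dependence of the pattern on hidden coordinates. It rests on the fact that differentiating $w_O$ in a hidden coordinate $l$ gives at most $H$ times the weight of $O\cup\{l\}$, a pattern in which that coordinate is visible.

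The next result allows unknown margins.

**Theorem 2.** *Under Definition 1, the procedures of Sections 2.3 and 2.4 take a number of operations polynomial in $n,p,L$. Each of the following holds with probability at least $1-\delta$.*

*(a) If the features take values in $\{0,\dots,L-1\}$, then for every $\Sigma$, singular or not, the fitted law is within total variation distance $15p^2L^2\alpha$ of the truth. The excess risk is at most $Cp^2L^2\alpha$.*

*(b) For arbitrary margins, $\lambda>0$ and any $L\ge2$, the classifier based on bins has excess risk at most*
$$C\left(p^2L^2\alpha+\frac{p\sqrt{\log L}}{L\sqrt\lambda}\right).$$

With a suitable $L$, part (b) gives a sample size polynomial in $p$, $1/\varepsilon$ and $1/\lambda$, for all thresholds. A power of $1/\lambda$ cannot be avoided.

**Theorem 3.** *There is $c>0$ such that, for every $n$ and every classifier trained on $n$ observations, the expected excess risk is at least $c$ in some truncated latent Gaussian copula model with $p=3$, all latent thresholds zero, all latent correlations at most $3/4$ in absolute value, and $\lambda\ge c/n^2$.*

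## 4 Discussion

For polynomial-time classification, bounded thresholds are unnecessary. Whether the condition number affects the sample size depends on the margins. It does not when they are known as in Definition 2 or have boundedly many values, and it must when they are unrestricted.

Theorem 1 is a statement about learnability. Its exponent is large, we have not analyzed rounding errors, and we do not propose the algorithm for practical use. It does not recover the classification direction, and it excludes singular covariance matrices. None of the results uses sparsity or covers $n<p$.

Two questions seem natural. One is the smallest exponent attainable in polynomial time. The other is whether Theorem 1 extends to a smooth family of unknown transformations, such as the Box–Cox family.

## Appendix: Proofs of theoretical results

In the analysis of Section 2.6, $x\lesssim y$ means $x\le q^Cy$, where $C$ depends on neither $C_*$ nor $C_0$. For fixed $a>b$ and large $C_*$, the relation $x\lesssim n^{-a}$ implies $x\le n^{-b}/10$. We use this finitely many times. We then choose $C_0$ so large that the terms exponentially small in $q$ are below $\min(\delta/10,1/n)$.

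### A.1 Proofs of the theorems

**Proof of Theorem 1.** Work on the event of Lemma 2. The initial ellipsoid contains the ball $\mathcal B$ of radius $\lambda/n$ about the standardized true parameter. By Lemma 4, so does every later ellipsoid. Lemma 8(b) therefore limits the number of rounds to $CD^2\log(qn/\lambda)$.

At the last round, Lemmas 5 and 6 apply. Adding the cost of the removed variables, the total variation error is at most
$$2(p+1)/q+8p/q^2+q^Cn^{-1/28}\le\varepsilon.$$
Lemma 7 gives the statement about classification. ∎

**Proof of Theorem 2.** We may take $Z$ standardized and assume $L^2\alpha\le1$, since the bounds are otherwise trivial.

(a) Apply the Dvoretzky–Kiefer–Wolfowitz (DKW) and Hoeffding inequalities. With probability at least $1-\delta$, all marginal distribution functions are estimated within $\alpha$, and all moments $\mathbb EX_jX_k$ within $L^2\alpha$.

Generate $X'$ from the same $Z$ using the empirical margins. Then $\mathbb E|X_j-X_j'|\le L\alpha$. Hence the two laws differ by at most $(p+1)L\alpha$ in total variation, and
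$$|J_{jk}(\Sigma_{jk})-\widehat J_{jk}|\le3L^2\alpha.$$
If $M$ satisfies (2), Lemma 9 bounds the distance between the fitted law and the law of $X'$ by $7p(p+1)L^2\alpha$. The two distances sum to at most $15p^2L^2\alpha$.

To bound the running time, note that $J'_{jk}$ is a sum of at most $L^2$ bivariate normal densities. Thus $J_{jk}'(\rho)\le L^2/\{2\pi(1-\rho^2)^{1/2}\}$, which gives $|J_{jk}(\rho)-J_{jk}(\rho')|\le L^2|\rho-\rho'|^{1/2}$.

Consider symmetric matrices with unit diagonal within Frobenius distance $\alpha^2/8$ of $(1-\alpha^2/8)\Sigma+\alpha^2I/8$. They are positive semidefinite and satisfy (2) with slack $L^2\alpha/2$. The ellipsoid method with numerical quadrature therefore solves (2) in polynomial time. Finally, apply Lemma 7 with $\varepsilon=\alpha$.

(b) By the DKW inequality, every bin other than the singletons has probability at most $C/L$. Put $\widetilde Z_j=Z_j$ on the singleton bins. On the other bins, redraw $\widetilde Z_j$ independently from the law of $Z_j$ given its bin. The vector $(T_j(\widetilde Z_j))_{j\ge1}$ can be generated from the bin labels. Binning therefore raises the Bayes risk by at most the total variation distance between $Z$ and $(Z_0,\widetilde Z_1,\dots,\widetilde Z_p)$.

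By the triangle inequality and contraction under Markov kernels, it suffices to sum the effects of redrawing one coordinate. The conditional laws of the other coordinates given $Z_j=z$ and $Z_j=z'$ differ by at most $|z-z'|/\sqrt\lambda$. Each effect is thus at most $\mathbb E|Z_j-\widetilde Z_j|/\sqrt\lambda$.

The bins correspond to disjoint latent intervals. Clipping at $\pm t$ gives
$$\mathbb E|Z_j-\widetilde Z_j|\le Ct/L+Ce^{-t^2/2}.$$
Take $t=(2\log L)^{1/2}$ and apply (a) to the bin labels, adjusting the constants. ∎

**Proof of Theorem 3.** Use (1) with $\tau=1/(64n)$. The linear map from $Z$ to $(Z_1,Z_2,V,V')$ has norm at most $C/\tau$, so $\lambda\ge c/n^2$. All correlations lie in $[0,1/\sqrt2]$.

Divide $[1,2]$ into $8n$ cells of length $8\tau$. For $\omega\in\{\pm1\}^{8n}$, let $T_\omega$ be an increasing piecewise linear bijection. It is the identity outside $[1,2]$, fixes the cell endpoints, shifts the middle half of cell $a$ by $\omega_a\tau$, and interpolates linearly elsewhere. Observe the positive parts of $Z_1$, $Z_2$ and $T_\omega(Z_3)$.

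Let $\mathcal X_a$ consist of all $x$ with $x_1,x_2\in[1/2,1]$, $|x_3-x_1-x_2|\le\tau/2$, and $x_3$ in the middle quarter of cell $a$. These sets are disjoint and have total volume at least $c\tau$. On $\mathcal X_a$,
$$V=(x_3-x_1-x_2)/\tau-\omega_a$$
has sign $-\omega_a$ and absolute value in $[1/2,3/2]$. There the density of $X$ is at least $c/\tau$, and $\mathbb P(Y=1\mid X=x)=\Phi(V)$ is bounded away from $1/2$.

Flipping $\omega_a$ reverses the Bayes label on $\mathcal X_a$. It leaves the training sample unchanged unless some training value of $Z_3$ falls in cell $a$, which has probability at most $1/8$. For uniform $\omega$, any classifier therefore disagrees with the Bayes label at each $x\in\mathcal X_a$ with probability at least $7/16$. Integrating over these sets proves the claim. ∎

### A.2 Main supporting lemmas

**Lemma 1.** *Identity (3) holds for every field.*

*Proof.* Put $\bar F=\sum_Ow_OF_O$. Gaussian integration by parts gives
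$$\mathbb E(Z-\mu)^\top\bar F=\sum_{l=0}^p\mathbb E\,e_l^\top\Sigma\,\partial_l\bar F.$$
Differentiating $W_OZ$ produces $\operatorname{tr}(\Sigma W_O)$. For $l\in O$,
$$\partial_lw_O=h(Z_l)w_O=-\partial_lw_{O\setminus l},$$
so differentiating the weights produces the last term of $\psi_F$. The jump of $Y$ at $Z_0=0$ produces $\nu_\theta(e_0^\top\Sigma u)$. ∎

In Lemmas 2–6, $\theta$ is the true parameter after standardization, and $\rho_{jk}$ are its correlations. Put $\zeta=|\Sigma^{-1/2}(Z-\mu)|$. For a direction $\xi=(d,E)$, define also
$$a_O=|\Pi_Od|+\|\Pi_OE\Pi_O\|_F,\qquad b_O=\|\Pi_OEA_O^{1/2}\|_F.$$
For the particular direction $\xi=\theta-\vartheta$, put
$$\varrho_O^2=\min(1,c_O^2+f_O^2),\qquad\gamma_O^2=\min(1,g_O^2).$$
All these quantities, and $c_O,f_O,g_O$, increase with $O$. Indeed $A_O$ increases in the semidefinite order, because
$$z^\top A_Oz=\max\{2x^\top z-x^\top Mx:\ x=\Pi_Ox\}. \tag{6}$$

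Call $(\vartheta,Q,\xi)$ *admissible* if $M\succ0$, $\max_jM_{jj}\le2$, $Q(\theta-\vartheta)\le1$ and $Q(\xi)\le1$. For such a triple and $O\in\mathcal G$, both $\|\xi\|_O$ and $\|\theta-\vartheta\|_O$ are at most $\Lambda$. Consequently
$$\Sigma_{OO}\preceq(1+\Lambda)M_{OO},\qquad|A_O^{1/2}r|\lesssim1+\zeta,\qquad b_O\le\sqrt{2p}\,f_O\lesssim1.$$
The fields in (5) therefore satisfy, for every $O$,
$$|F_O|_\Sigma+|F_O|_M\lesssim1+\zeta,\qquad\|\Sigma^{1/2}W_O\Sigma^{1/2}\|_F+|u_O|_\Sigma\lesssim1. \tag{7}$$

**Lemma 2.** *With probability at least $1-\delta$, the following statements hold.*

*(a) Fitting the removed variables as constants costs at most $2(p+1)/q$ in total variation. For the others, $|\Sigma_{jj}-1|+|\mu_j-\widehat\mu_j|\lesssim n^{-1/2}$, $|\mu_0|\le q$ and $\Sigma\succeq\lambda I/2$.*

*(b) All patterns equal the ideal ones, all $\zeta_i\le q$, and $\rho_{jk}\in I_{jk}$. Hence $\mathcal B\subseteq\mathcal K$.*

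*(c) Uniformly over admissible triples, sample means differ from expectations by $\lesssim n^{-1/2}$ for $\psi_F(\theta)$, $e_0^\top\Sigma u_O$, $\varrho_O^2$, $\gamma_O^2$, and the indicators of*
$$\{j,k\}\subseteq O,\qquad O\in\mathcal G,\qquad r^\top A_Or>4q^2,\qquad\Sigma_{OO}\not\preceq q^{10}M_{OO}.$$
*For the functions of $O$ alone, the same holds for the simulated patterns under their own law.*

*Proof.* Part (a) follows from the DKW inequality, eigenvalue interlacing, and the bound $(\Phi^{-1})'\lesssim1$ on $[1/(16q),1-1/(16q)]$. The two matched quantiles are positive, so they are also empirical quantiles of $Z_j$. From now on, condition on the pilot sample.

For (b), use $\mathbb P(\zeta>q)\le e^{-q^2/8}$ and the coupling in Section 2.5. For $j\ge1$, the function $\chi_j$ is 1-Lipschitz, vanishes at $\widehat\mu_j$, and satisfies $|\chi_j(X_j)-\chi_j(Z_j)|\le e^{-q}$. Bernstein's inequality and (a) give $|\widehat G_{jk}-G_{jk}(\rho_{jk})|\lesssim n^{-1/2}$.

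For (c), regard $\theta$ as fixed and the values $h(Z_l)$ and $\zeta$ as part of the observation. Each listed function is computed from the $O(D^2)$ coordinates of the triple by polynomially many arithmetic operations and comparisons. In particular, inverses and semidefiniteness tests need only Gaussian elimination.

By (7), $|\psi_F(\theta)|\lesssim(1+\zeta)^2$, and the other functions are $\lesssim1$. Multiplying $\psi_F(\theta)$ by $1(\zeta\le q)$ changes no sample value on the event in (b), and changes its mean by at most $1/n$. Now apply Lemma 8(d). For the simulated patterns, apply it conditionally on $\vartheta^*$. ∎

Lemmas 3–6 are stated on this event. Put $B=q^5$.

**Lemma 3.** *For every $\vartheta\in\mathcal K$:*

*(a) $\nu^v_\vartheta\le e^{B|v|}\nu_\vartheta$ for all real $v$, and $\nu_\vartheta\lesssim\pi_\vartheta$.*

*(b) $\|\pi_\vartheta-\pi_\theta\|_1+\|\nu_\vartheta-\nu_\theta\|_1\lesssim n^{-1/6}$.*

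*(c) $\mathbb P_\theta(j,k\in O)\,|\Sigma_{jk}-M_{jk}|\lesssim n^{-1/6}$.*

*Proof.* Changing the conditioning value of $Z_0$ from $0$ to $v$ shifts $Z_j$ by $vM_{0j}$. Since $|\partial_j\log w_O|\le H$ and $2pH+|m_0|\le B$,
$$e^{-B|v|-v^2/2}\le\nu_\vartheta^v(O)/\nu_\vartheta(O)\le e^{B|v|}. \tag{8}$$
Integrating the lower bound over $[0,1/B]$ completes (a).

Let $\rho'_{jk}$ be the correlations of $M$. The definition of $\mathcal K$ and (4) give
$$|G_{jk}(\rho'_{jk})-G_{jk}(\rho_{jk})|\le6n^{-1/3}. \tag{9}$$
Fix $v\in[0,1/B]$, and consider the binary vector formed by $1(Z_0>v)$ and the indicators $1(j\in O)$. Under either parameter, resetting the means to $\widehat\mu$ and the variances to one changes its law by $\lesssim n^{-1/3}$. This follows by coupling the standardized Gaussian vectors.

After resetting, the derivatives of its pairwise moments with respect to the correlations are
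$$\mathbb E\,s'(Z_j)s'(Z_k)\le H^2G_{jk}',\qquad\phi(v-\widehat\mu_0)\,\mathbb E\{s'(Z_k)\mid Z_0=v\}\le eHG_{0k}'.$$
By (9) and Lemma 9, its laws under $\vartheta$ and $\theta$ differ by $\lesssim n^{-1/3}$. This proves the bound for $\pi$.

Subtracting the statements for thresholds $0$ and $v$ gives $\|\int_0^v(\nu^t_\vartheta-\nu^t_\theta)\,dt\|_1\lesssim n^{-1/3}$. By (8),
$$\|\nu_\vartheta-\nu_\theta\|_1\lesssim n^{-1/3}/v+v.$$
Taking $v=n^{-1/6}$ proves (b).

Part (c) is immediate for $j=k$. Otherwise put $x=|\rho_{jk}-\rho_{jk}'|$ and $y=G_{jk}'(\rho_{jk})$. The function $G_{jk}'$ is nonnegative and $H^2$-Lipschitz. The left side of (9) is therefore at least
$$\frac y2\min\Big(x,\frac y{2H^2}\Big)\ge\frac{(xy)^2}{16H^2}.$$
Finally, $|\Sigma_{jk}-M_{jk}|\le x+2n^{-1/3}$ and $|\mathbb P_\theta(j,k\in O)-y|\lesssim n^{-1/2}$. ∎

**Lemma 4.** *If the current ellipsoid contains $\mathcal B$, so does the next. Moreover, for all admissible triples and all fields in (5),*
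$$\sup_{\theta'\in\mathcal B}|\widehat S_F(\theta')|\lesssim n^{-1/6}. \tag{10}$$

*Proof.* Every $\theta'=(\mu',\Sigma')\in\mathcal B$ satisfies
$$|\Sigma^{-1/2}(\mu'-\mu)|\le2/n,\qquad\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F\le2/n. \tag{11}$$
At $\theta'=\theta$, inequality (10) follows from Lemmas 1, 2(c) and 3(b). By (7) and (11), moving to $\theta'$ changes $\widehat S_F$ by $\lesssim1/n$. This proves (10).

In Steps 1, 2 and 4, the cutting function is larger at $\vartheta$ than anywhere on $\mathcal B$, so $\mathcal B$ is retained. For Step 1 this follows from $\mathcal B\subseteq\mathcal K$, and for Step 4 from (10). For Step 2, use (6) and the bound $|\Sigma'^{-1/2}(Z_i-\mu')|\le2q$.

It remains to treat Step 3. Call $O$ *bad* if $\Sigma_{OO}\not\preceq q^{10}M_{OO}$. For a bad pattern, choose $x$ supported on $O$ with $|x|_M=1$ and $|x|_\Sigma>q^5$. The event $r^\top A_Or\le4q^2$ forces $|x^\top r|\le2q$.

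Given $O$, the negative log density of $\Sigma^{-1/2}(Z-\mu)$ has Hessian at most
$$(1+H^2\|\Sigma\|_{\rm op}/4)I\preceq q^7I.$$
A univariate density whose negative logarithm has second derivative at most $q^7$ is bounded by $q^{7/2}$, as one sees by expanding at its mode. Apply this along the direction $\Sigma^{1/2}x$, conditionally on the orthogonal components. For bad $O$ it gives
$$\mathbb P(r^\top A_Or\le4q^2\mid O)\le4q\cdot q^{-5}\cdot q^{7/2}\le1/2.$$
Hence $\mathbb P(O\text{ is bad})\le2\,\mathbb P(r^\top A_Or>4q^2)$.

Step 2 did not apply, so the last event has sample frequency zero. Two applications of Lemma 2(c) show that the number of observations with bad patterns is $\lesssim n^{1/2}$. At least one of the removed spanners therefore contains no form from such an observation.

For each observation in that spanner, and each $\theta'\in\mathcal B$, we have $\Sigma'_{OO}\preceq2q^{10}M_{OO}$. In the direction $\theta'-\vartheta$, it follows that
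$$f_O\le2q^{10}\sqrt p,\qquad c_O\le2q(1+\sqrt2q^5),\qquad g_O\le1+\sqrt2q^5.$$
The second bound uses $\mu'-m=r_i-(Z_i-\mu')$. The third uses positivity of $M$ and $\Sigma'$ and $M_{00}=\Sigma'_{00}=1$.

Thus $\|\theta'-\vartheta\|_O\le q^{11}$. The selected form $\ell$ is a combination of this spanner with coefficients in $[-2,2]$, so
$$|\ell(\theta'-\vartheta)|\le2Dq^{11}\le\frac\Lambda{2D}<\frac1{2D}\max_{Q\le1}\ell.$$
By Lemma 8(b), $\mathcal B$ is retained. ∎

**Lemma 5.** *When the algorithm stops, $\pi_\theta(\varrho^2)+\nu_\theta(\gamma^2)\lesssim n^{-1/14}$.*

*Proof.* Take $\xi=\theta-\vartheta$, which gives an admissible triple by Lemma 4. Since Step 4 did not apply, (10) gives $\widehat S_F(\vartheta)-\widehat S_F(\theta)\le2n^{-1/7}$ for each field. This difference is the sample mean of
$$d^\top F_O+\operatorname{tr}(EW_O)+\sum_{l\in O}h(Z_l)\,e_l^\top E(F_O-F_{O\setminus l}), \tag{12}$$
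plus $\widehat\nu(e_0^\top Eu)$.

If $O\notin\mathcal G$, only the terms involving $F_{O\setminus l}$ remain, and they are $\lesssim1$ by (7). Since Step 3 did not apply, these observations contribute $\lesssim n^{-1/4}$ in absolute value.

For the other observations, write $\langle x\rangle=n^{-1}\sum_i1(O_i\in\mathcal G)x_{O_i}$. On $\mathcal G$ we have $b_O,c_O,f_O,g_O\lesssim1$. Lemmas 2(c) and 3(c), with $|d|\lesssim n^{-1/3}$, give $\langle a\rangle\lesssim n^{-1/6}$.

Let $l\in O$ and $O'\subseteq O$. Since Step 2 did not apply, $|A_{O'}^{1/2}r|\le2q$. Also $|A_{O'}^{1/2}Ee_l|\le b_O$ and $|\Pi_{O'}Ee_l|\le a_O$. Substituting (5) into (12) and using the Cauchy–Schwarz inequality gives the following bounds.

| Field | Main term | Other terms, in absolute value |
|---|---|---|
| $F^{(1)}$ | $\operatorname{tr}(EW_O)=b_O^2$ | $\lesssim a_Ob_O$ |
| $F^{(2)}$ | $d^\top F_O=c_O^2$ | $\lesssim b_Oc_O$ |
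| $F^{(3)}$ | $\operatorname{tr}(EW_O)=f_O^2$ | $\lesssim(b_O+c_O)f_O$ |
| $F^{(4)}$ | $\widehat\nu(e_0^\top Eu)=\widehat\nu(g^21_{\mathcal G})$ | $\lesssim(b_O+c_O)g_O$ |

The first row gives $\langle b^2\rangle\lesssim n^{-1/7}$. The second gives
$$\langle c^2\rangle\lesssim n^{-1/7}+\langle b^2\rangle^{1/2}\langle c^2\rangle^{1/2},$$
and hence $\langle c^2\rangle\lesssim n^{-1/7}$. In the same way, the third gives $\langle f^2\rangle\lesssim n^{-1/7}$. The fourth then gives $\widehat\nu(g^21_{\mathcal G})\lesssim n^{-1/14}$.

By Lemma 2(c), $\pi_\theta(\mathcal G^c)\lesssim n^{-1/4}$. Lemmas 3(a), 3(b) and 2(c) then give $\widehat\nu(\mathcal G^c)\lesssim n^{-1/6}$. Thus the sample mean of $\varrho^2$ and $\widehat\nu(\gamma^2)$ are both $\lesssim n^{-1/14}$. Lemmas 2(c) and 3(b) transfer these bounds to $\pi_\theta$ and $\nu_\theta$. ∎

**Lemma 6.** *Let $\vartheta\in\mathcal K$ and $\eta=\pi_\theta(\varrho^2)+\nu_\theta(\gamma^2)+n^{-1/6}$. Then*
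$$\mathrm{TV}(P_\vartheta,P_\theta)\le8p/q^2+q^C\sqrt\eta.$$

*Proof.* Given $Z$, draw a binary $\widetilde Y$ with mean $s_0(Z_0)$, independently of $O$, where $s_0(v)=(1+e^{-2Bv})^{-1}$. Under any parameter in $\mathcal K$, the marginal latent densities are at most one. Integrating the differences of $s$ and $s_0$ from the step function shows that $\widetilde Y=Y$ and $O=\{j\ge1:Z_j>0\}$, except with probability $4p/q^2$. It therefore suffices to compare the laws of $(\widetilde Y,O,Z_O)$.

Put $(d,E)=\theta-\vartheta$ and $\theta_t=(\mu_t,\Sigma_t)=\vartheta+t(d,E)$. This lies in $\mathcal K$ for $0\le t\le1$. By Lemma 3(b), patterns with $\varrho_O>1/2$ have probability $\lesssim\eta$ at both endpoints.

Fix any other pattern. Then $M_{OO}/2\preceq\Sigma_{t,OO}\preceq3M_{OO}/2$. The density at $(y,O,z_O)$ is
$$\varphi_t(z_O)\,\mathbb E_t(w_{y,O}\mid Z_O=z_O),\qquad w_{y,O}=w_O\,s_0(Z_0)^y\{1-s_0(Z_0)\}^{1-y}, \tag{13}$$
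where $\varphi_t$ is the Gaussian density of $Z_O$. Put $x=\Sigma_{t,O}^{-1}(z-\mu_t)$ and $\zeta_O=|x|_{\Sigma_t}$. Direct differentiation gives
$$|\partial_t\log\varphi_t|\lesssim\varrho_O(1+\zeta_O)^2.$$

For $l\in\{0,\dots,p\}\setminus O$, put $v_l=e_l-\Sigma_{t,O}^{-1}\Sigma_te_l$. The conditional means and covariances of the hidden coordinates have $t$-derivatives
$$\dot m_l=v_l^\top d+v_l^\top Ex,\qquad\dot V_{lk}=v_l^\top Ev_k.$$
In both $|\cdot|_M$ and $|\cdot|_\Sigma$, the vectors $e_l$ and $v_l-e_l$ have norm at most $C$, and $x$ has norm at most $C\zeta_O$.

Suppose $z',z''$ are supported on a pattern $O'$ and are bounded by $C$ in both norms. Then
$$|z'^\top Ez''|\le C\varrho_{O'},\qquad|e_0^\top Ez'|\le C\gamma_{O'}.$$
Indeed, the definitions give the bounds $Cf_{O'}$ and $Cg_{O'}$, while $E=\Sigma-M$ gives the bound $C$ in each case.

Take $O'=(O\cup\{l,k\})\setminus\{0\}$, with $k=l$ for the mean. Since $E_{00}=0$, we obtain
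$$|\dot V_{lk}|\le C\{\varrho_{O'}+1(0\in\{l,k\})\gamma_{O'}\},$$
$$|\dot m_l|\le|d_l|+C(1+\zeta_O)\{\varrho_{O'}+1(l=0)\gamma_{O'}\}.$$

By Lemma 8(a), differentiating the conditional expectation in (13) multiplies these coefficients by conditional expectations of $\partial_l\partial_kw_{y,O}/2$ and $\partial_lw_{y,O}$. We have $|s''|\le Hs'\le H^2s$ and $|s_0''|\le2Bs_0'$. These derivatives of $w_{y,O}$ are therefore $\lesssim w_{O'}$ in absolute value. When $0\in\{l,k\}$, they are $\lesssim s_0'(Z_0)w_{O'}$.

Each $O'$ arises from at most $(p+1)^2$ triples $(O,l,k)$. Also $\zeta_O\le\zeta_t:=|\Sigma_t^{-1/2}(Z-\mu_t)|$. Sum over $y$ and the retained patterns, and integrate over $z_O$. The $L^1$ norm of the $t$-derivative of (13) is
$$\lesssim n^{-1/3}+\mathbb E_t\big[(1+\zeta_t)^2\{\varrho_O+s_0'(Z_0)\gamma_O\}\big]
\lesssim n^{-1/3}+\big\{\pi_{\theta_t}(\varrho^2)+\mathbb E_t\,s_0'(Z_0)\gamma_O^2\big\}^{1/2}.$$
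By Lemma 3(a),
$$\mathbb E_t\,s_0'(Z_0)\gamma_O^2\le\nu_{\theta_t}(\gamma^2)\int2Be^{-2B|v|}e^{B|v|}\,dv=4\nu_{\theta_t}(\gamma^2).$$
Lemma 3(b) now bounds the $L^1$ norm by $q^C\sqrt\eta$, uniformly in $t$. Integrating over $t$ completes the proof. ∎

**Lemma 7.** *Let $\widehat P$ be a fitted rectified model or a fitted model with $L$ levels. The rule of Section 2.3 can be implemented with excess risk at most $2\,\mathrm{TV}(\widehat P,P)+\varepsilon$ under any law $P$. Its cost is polynomial in $p$, $L$ and $1/\varepsilon$, with $L=2$ in the rectified case.*

*Proof.* The risk of any rule, and hence the Bayes risk, differs by at most $\mathrm{TV}(\widehat P,P)$ between the two laws. It suffices to attain excess risk $\varepsilon$ under $\widehat P$.

Write the fitted latent vector as an affine function of a standard Gaussian vector $U$. Given $X$, the law of $U$ is standard Gaussian on an affine subspace, restricted to a polyhedron. Put $R=Cp/\varepsilon$ and $r_0=\varepsilon/(CpL)$. With probability at least $1-\varepsilon/10$, we have $|U|\le R-1$, and $U$ is at distance at least $r_0$ from all threshold hyperplanes. The polyhedron then contains a ball of radius $r_0$ in the subspace, within distance $R$ of the origin.

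Restricting to $|U|\le R$ changes the conditional law by at most $\varepsilon/10$ on average. Use Lemma 8(e) with accuracy $\varepsilon/10$, aborting if its operation bound is exceeded. Then $C/\varepsilon^2$ draws estimate $\widehat P(Y=1\mid X)$ with mean absolute error at most $\varepsilon/2$. Thresholding at $1/2$ gives excess risk at most twice this error. ∎

### A.3 Supporting lemmas based on existing results

**Lemma 8.**

*(a) (Gaussian interpolation; Plackett, 1954.) Let $\psi$ be smooth with derivatives of polynomial growth. Along a smooth path of Gaussian laws,*
$$\frac d{dt}\mathbb E_t\psi=\sum_j\dot\mu_j\,\mathbb E_t\partial_j\psi+\frac12\sum_{j,k}\dot\Sigma_{jk}\,\mathbb E_t\partial_j\partial_k\psi.$$

*(b) (Shallow cuts; Grötschel, Lovász and Schrijver, 1988, Section 3.3.) Let $Q$ be a positive definite quadratic form on $\mathbb R^D$, $D\ge2$, and let $\ell\ne0$ be linear. The set*
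$$\Big\{\xi:Q(\xi)\le1,\ \ell(\xi)\le\frac1{2D}\max_{Q\le1}\ell\Big\}$$
*lies in an ellipsoid with at most $e^{-c/D}$ times the volume of $\{Q\le1\}$. This ellipsoid can be computed in polynomially many operations.*

*(c) (Barycentric spanners; Awerbuch and Kleinberg, 2008.) From a finite list in $\mathbb R^D$, one can select at most $D$ elements such that every element of the list is a combination of them with coefficients in $[-2,2]$. This takes polynomially many operations.*

*(d) (Goldberg and Jerrum, 1995; van der Vaart and Wellner, 1996, Sections 2.6 and 2.14.) Suppose a class of functions bounded by $b$ has $k$ real parameters and is computed by $t$ arithmetic operations and comparisons. Its subgraphs have VC dimension at most $Ckt$. Hence, with probability at least $1-\delta$, all means over $n$ independent observations are within $Cb[\{kt+\log(1/\delta)\}/n]^{1/2}$ of their expectations.*

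*(e) (Log-concave sampling; Lovász and Vempala, 2007.) Suppose the intersection of a polyhedron with the centered ball of radius $R$ contains a ball of radius $r_0$. The standard Gaussian law restricted to this intersection can be sampled within total variation distance $\varepsilon$. The cost, including an ellipsoid search for an interior starting point, is polynomial in the dimension, the number of inequalities, $R$, $1/r_0$ and $1/\varepsilon$.*

The last lemma restates the comparison inequality of Piterbarg (1996, Chapter 1) in terms of moments. We include the short proof.

**Lemma 9.** *Let $Z,Z'$ be Gaussian vectors with equal means and unit variances. Put*
$$V_j=\sum_a1(Z_j+\epsilon_j>t_{ja}),$$
*where each sum is finite and the variables $\epsilon_j$, possibly zero, are independent of each other and of $Z,Z'$. Define $V'$ in the same way from $Z'$. Then*
$$\mathrm{TV}(V,V')\le2\sum_{j<k}|\mathbb EV_jV_k-\mathbb EV_j'V_k'|.$$

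*Proof.* Add independent Gaussian noise to each $\epsilon_j$, and let its variance tend to zero at the end. We may thus assume that $\epsilon_j$ has a smooth density $k_j$ with bounded derivatives.

For a set $A$, put $\psi(z)=\mathbb P(V\in A\mid Z=z)$. Second differences of numbers in $[0,1]$ are bounded by two. For $j\ne l$, therefore,
$$|\partial_j\partial_l\psi(z)|\le2\sum_{a,b}k_j(t_{ja}-z_j)\,k_l(t_{lb}-z_l)=2\,\partial_j\partial_l\,\mathbb E(V_jV_l\mid Z=z).$$
Apply Lemma 8(a) along the segment joining the two correlation matrices, both to $\psi$ and to each $\mathbb E(V_jV_l\mid Z=z)$. Each correlation moves in one direction, so integration gives the claim. ∎
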